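\documentclass[11pt,letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[left=1.25in,right=1.25in,top=0.9in,bottom=0.9in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Qprob}{\mathbb{Q}}
\newcommand{\Mprob}{\mathbb{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Bud}{\mathcal{B}}
\newcommand{\Uad}{\mathcal{U}}
\newcommand{\Cad}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

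\title{Robust Bayesian Portfolio Selection by Direct Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor with a Gaussian prior on the drift of one risky asset trades toward a wealth target, against an adversary who pays in relative entropy to change the law of prices. For constant volatility, a finite horizon, and unconstrained trading, Au found the optimal payoff and proved that it is replicable and belongs to a saddle point. We give a simpler proof of the full theorem. The squared optimal error grows at most linearly in the observed return, and this one bound supplies all the integrability. One chain of inequalities then gives the saddle, the value, and the uniqueness of both optimizers, and It\^o's formula gives the hedge. The proof needs no market completeness, no moment formula for the pricing density, and no property of the Lambert function. Of entropy duality it uses only Jensen's inequality.
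\end{abstract}

\section{Introduction}
\label{sec:introduction}

An investor who learns a drift from prices relies on a model of how those prices arise. Au~\cite{au} asks how to track a wealth target when that model is in doubt. The loss is the square of the terminal error $G$, the difference between final wealth and the target. An adversary may replace the reference measure $\Prob$ by another measure $\Qprob$ at the price $\KL(\Qprob\Vert\Prob)/\eps$. The main theorem of that paper, \cite[Theorem~3.2]{au}, solves the game. If $Z$ is the pricing density, the optimal error and the worst-case measure are determined by
\[
    G^\star e^{\eps(G^\star)^2}=cZ,\qquad
    \frac{d\Qprob^\star}{d\Prob}\propto e^{\eps(G^\star)^2},
\]
with the constant $c$ chosen to match initial wealth.

Au's proof is a reduction. It shows that every sufficiently integrable claim with the right price can be replicated, and it finds the adversary's best response to every such claim. It then solves the remaining convex problem, and finally checks the saddle inequalities. Much of the work therefore concerns claims that turn out not to be optimal.

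That work can be left out. To rule out a competing claim we need neither its hedge nor its own worst-case measure, since it already loses against $\Qprob^\star$. Only $G^\star$ has to be estimated and hedged, and it is a slowly growing function of a single Gaussian variable, the observed return $y$.

\subsection*{Main results}

We prove Au's theorem under its original hypotheses: one risky asset with constant volatility, a finite horizon, unconstrained trading, and a Gaussian prior, possibly of zero variance (Theorem~\ref{thm:main}). The proof uses no auxiliary lemma and treats known and unknown drift together. The table shows what takes the place of each part of the earlier argument.

\begin{center}
\small
\begin{tabular}{@{}p{0.57\textwidth}p{0.37\textwidth}@{}}
\toprule
In~\cite{au} & Here\\
\midrule
Closed form and moments of $Z$ (Lemmas~2.3 and~A.1), and bounds on the Lambert function
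 & The bound $(G^\star)^2\le K(1+|y|)$\\[4pt]
Entropy duality with attainment for all admissible claims (Lemma~3.1), convex minimization, and a separate saddle check
 & The chain \eqref{eq:chain}\\[4pt]
Replication of all admissible claims by martingale representation (Proposition~2.5)
 & It\^o's formula for one payoff\\
\bottomrule
\end{tabular}
\end{center}

The shorter route also asks less of the competitors, which need only be integrable under the pricing measure and have the right price. In addition, it produces the strategy explicitly. We use this to recover Au's comparison of positions in the same model: when the estimated drift and the gap to the target are nonzero, robustness preserves the sign of the position and reduces its size (Corollary~\ref{cor:position}).

\subsection*{Related work}

The model, the solution, and both results are due to Au~\cite{au}. The December 2026 revision~\cite{aurev} outlines the same reduction for its Theorem~3.1, and we know of no other proof. We keep two of Au's computations: the monotonicity argument for $c$, and the orthogonality relation behind \eqref{eq:gap}. Two further devices occur later in~\cite{au} for other purposes. An exponential lower bound on the likelihood handles general priors (Lemma~D.1), and the heat semigroup identifies the position once replication is known (Theorem~3.4). Our contribution is to show that these elementary pieces prove the whole theorem without the reduction.

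The penalty is that of Hansen and Sargent~\cite{hs}, and inequality \eqref{eq:jensen} is the easy half of the Gibbs variational formula; see Dupuis and Ellis~\cite{de}. Schied~\cite{schied} and Gundel~\cite{gundel} solve robust investment problems by passing to a single least favorable measure, which is the role of $\Qprob^\star$ here. Baviera and Bianchi~\cite{bb} treat a one-period Gaussian problem with entropic ambiguity.

Choosing the payoff before the strategy goes back to Karatzas, Lehoczky, and Shreve~\cite{kls} and Cox and Huang~\cite{ch}. Our hedge is the delta hedge of Black and Scholes~\cite{bs}, in the heat-equation form that Karatzas and Zhao~\cite{kz} use for Bayesian investors. The non-robust policy is that of De~Franco, Nicolle, and Pham~\cite{dnp}. The crossing argument in Section~\ref{sec:position} comes from comparisons of risk aversion~\cite{dw,bmt}, and \cite[Theorem~5.4]{aurev} applies it to priors under which the drift has a known sign.

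\paragraph{Organization.}
Section~\ref{sec:model} describes the market, and Section~\ref{sec:game} states and proves the theorem. Section~\ref{sec:position} derives the position comparison, which the main proof does not use.

\section{Prices, Beliefs, and Admissible Trading}
\label{sec:model}

\subsection{The observed return and its likelihood}

As in~\cite{au}, the model is restarted at a time $t$ from the current wealth $x$ and the current posterior mean and variance $(m,P)$ of the Sharpe ratio $\rho$. We write $w$ for the target and $g=x-w$ for the gap.

\begin{assumption}
\label{ass:model}
We have $t<T<\infty$, $m\in\R$, and $P\ge0$. There is one risky asset, with constant volatility $\sigma>0$. Its excess return since time $t$, in units of volatility, is
\[
    Y_s=\rho\,(s-t)+W_{s-t},\qquad t\le s\le T,
\]
where $W$ is a Brownian motion and $\rho$ is independent of $W$ with law $\nu=\N(m,P)$. The investor observes only $Y$ and faces no trading constraints.
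\end{assumption}

Put $\tau=T-t$ and $y=Y_T$. We work on the path space of $Y$, with the usual augmentation $(\F_s)$ of its filtration. The reference measure $\Prob$ is the law of $Y$, and the pricing measure $\Mprob$ is Wiener measure. Note that $y$ is Gaussian under both.

By the Cameron--Martin formula~\cite[Section~3.5]{ks}, the law of Brownian motion with constant drift $r$ has density $e^{ry-r^2\tau/2}$ with respect to $\Mprob$. Mixing over $r$ gives $d\Prob=L(y)\,d\Mprob$, where
\begin{equation}
\label{eq:L}
    L(b)=\int_\R e^{rb-r^2\tau/2}\,\nu(dr).
\end{equation}
The integrand is positive and at most $e^{b^2/(2\tau)}$, so $L$ is positive, finite, and continuous. Hence the two measures are equivalent, and the pricing density is $Z=d\Mprob/d\Prob=1/L(y)$.

\subsection{Strategies and terminal errors}

A position $u$ produces the discounted wealth $X_s=x+\int_t^s\sigma u_r\,dY_r$ and the terminal error $X_T-w$. The next definition gives the two classes used in~\cite{au}.

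\begin{definition}[Admissibility]
Let $\eps>0$. The class $\Uad_\eps$ consists of the predictable $u$ with
\begin{equation}
\label{eq:admissible}
    \E_\Mprob\Bigl[\int_t^T\sigma^2u_s^2\,ds\Bigr]<\infty,\qquad
    \E_\Prob[e^{\delta X_T^2}]<\infty\ \text{ for some }\delta>\eps.
\end{equation}
The class $\Cad_\eps(g)$ consists of the $\F_T$-measurable $G$ with $\E_\Prob[ZG]=g$ and $\E_\Prob[e^{\delta G^2}]<\infty$ for some $\delta>\eps$.
\end{definition}

We will compare the candidate with every member of the budget set
\[
    \Bud(g)=\{G\in L^1(\Mprob):\E_\Mprob[G]=g\}.
\]
This set contains $\Cad_\eps(g)$. It also contains the terminal error of every $u\in\Uad_\eps$, because the first condition in \eqref{eq:admissible} gives the stochastic integral mean zero under $\Mprob$.

\section{Verifying the Saddle Directly}
\label{sec:game}

\subsection{The game and its solution}

Let $\A$ be the set of probability measures $\Qprob\ll\Prob$ on $\F_T$ for which $\KL(\Qprob\Vert\Prob)=\E_\Qprob[\log(d\Qprob/d\Prob)]$ is finite. For $\Qprob\in\A$, the payoff of the game is
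\[
    J_\eps(G,\Qprob)=\E_\Qprob[G^2]-\frac1\eps\KL(\Qprob\Vert\Prob)\in(-\infty,\infty].
\]
The value of the game and the least exponential moment are
\[
    V^\eps=\inf_{u\in\Uad_\eps}\sup_{\Qprob\in\A}J_\eps(X_T-w,\Qprob),\qquad
    U^\eps=\inf_{G\in\Cad_\eps(g)}\E_\Prob[e^{\eps G^2}].
\]
The map $h\mapsto he^{\eps h^2}$ is an odd increasing homeomorphism of $\R$, and we call its inverse $I_\eps$.\footnote{Squaring $he^{\eps h^2}=a$ and multiplying by $2\eps$ gives the form used in~\cite{au}, $I_\eps(a)=\sgn(a)\sqrt{W_0(2\eps a^2)/(2\eps)}$, where the Lambert function $W_0$ inverts $v\mapsto ve^v$ on $[0,\infty)$.}

\begin{theorem}[Au's solution of the game]
\label{thm:main}
Under Assumption~\ref{ass:model}, the following hold for every $g\in\R$ and $\eps>0$.
\begin{enumerate}
\item[(i)] Exactly one $c\in\R$ satisfies $\E_\Prob[ZI_\eps(cZ)]=g$, and $\sgn c=\sgn g$.
\item[(ii)] The claim $G^\star=I_\eps(cZ)$ has $\E_\Prob[e^{\delta(G^\star)^2}]<\infty$ for every $\delta>0$. It is the terminal error of a strategy $u^\star\in\Uad_\eps$.
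\item[(iii)] Over $\Bud(g)$, both $\sup_{\Qprob\in\A}J_\eps(G,\Qprob)$ and $\E_\Prob[e^{\eps G^2}]$ have $G^\star$ as their a.s.\ unique minimizer, and
\[
    U^\eps=\E_\Prob[e^{\eps(G^\star)^2}],\qquad V^\eps=\frac1\eps\log U^\eps.
\]
The unique maximizer of $J_\eps(G^\star,\cdot)$ over $\A$ is the measure $\Qprob^\star$ with $d\Qprob^\star/d\Prob=e^{\eps(G^\star)^2}/U^\eps$.
\item[(iv)] For all $G\in\Bud(g)$ and $\Qprob\in\A$,
\begin{gather}
    J_\eps(G^\star,\Qprob)\le J_\eps(G^\star,\Qprob^\star)\le J_\eps(G,\Qprob^\star),
    \label{eq:saddle}\\
    J_\eps(G,\Qprob^\star)-J_\eps(G^\star,\Qprob^\star)
        =\E_{\Qprob^\star}[(G-G^\star)^2].\label{eq:gap}
\end{gather}
Every term is finite if $G\in\Cad_\eps(g)$.
\end{enumerate}
\end{theorem}

For $g\ne0$, the equation $G^\star e^{\eps(G^\star)^2}=cZ$ is, up to constants, the chain rule
\[
    \frac{d\Mprob}{d\Qprob^\star}\cdot\frac{d\Qprob^\star}{d\Prob}=Z.
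\]
The first factor is proportional to $G^\star$, which makes $G^\star$ the least-squares response to $\Qprob^\star$. The second is proportional to $e^{\eps(G^\star)^2}$, which makes $\Qprob^\star$ the best response to $G^\star$. Step~3 below checks these two statements.

\subsection{The verification}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: growth.}
If $h=I_\eps(a)$, then
\begin{equation}
\label{eq:either}
    |h|\le1\qquad\text{or}\qquad e^{\eps h^2}\le|a|.
\end{equation}
Jensen's inequality in \eqref{eq:L} gives $\log Z\le-my+(m^2+P)\tau/2$. So for each $c$ there is a constant $K$ such that, for every value of $y$,
\begin{equation}
\label{eq:growth}
    I_\eps(cZ)^2\le K(1+|y|).
\end{equation}
Since $y$ is Gaussian, $I_\eps(cZ)^2$ has all exponential moments under $\Prob$ and under $\Mprob$.

\medskip\noindent
\emph{Step 2: the constant.}
On each path, $c\mapsto I_\eps(cZ)$ is odd, strictly increasing, continuous, and unbounded. By Step~1 and monotone convergence, so is its mean $\E_\Mprob[I_\eps(cZ)]=\E_\Prob[ZI_\eps(cZ)]$. This proves (i), and $G^\star\in\Cad_\eps(g)$ by Step~1.

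\medskip\noindent
\emph{Step 3: the chain.}
Write $R(G)=\eps^{-1}\log\E_\Prob[e^{\eps G^2}]\in[0,\infty]$. Let $\Qprob\in\A$ have density $q$, so that $\log q\in L^1(\Qprob)$. For any $G$, Jensen's inequality gives
\begin{equation}
\label{eq:jensen}
    \eps J_\eps(G,\Qprob)=\E_\Qprob\Bigl[\log\frac{e^{\eps G^2}}{q}\Bigr]
    \le\log\E_\Prob\bigl[e^{\eps G^2}\mathbf 1_{\{q>0\}}\bigr]\le\eps R(G).
\end{equation}
When $R(G)$ is finite, equality throughout forces $q>0$ a.s.\ and $e^{\eps G^2}/q$ constant.

Put $U=\E_\Prob[e^{\eps(G^\star)^2}]$ and define $d\Qprob^\star=U^{-1}e^{\eps(G^\star)^2}d\Prob$. The equation for $G^\star$ says that $G^\star d\Qprob^\star=(c/U)\,d\Mprob$. Thus, for each $H\in L^1(\Mprob)$, the product $G^\star H$ is $\Qprob^\star$-integrable and
\[
    \E_{\Qprob^\star}[G^\star H]=\frac cU\,\E_\Mprob[H].
\]
The choice $H=G^\star$ shows that $\KL(\Qprob^\star\Vert\Prob)=\eps\E_{\Qprob^\star}[(G^\star)^2]-\log U$ is finite. Hence $\Qprob^\star\in\A$ and $J_\eps(G^\star,\Qprob^\star)=R(G^\star)$. For $G\in\Bud(g)$, the choice $H=G-G^\star$ shows that the cross term in $G^2=(G^\star+H)^2$ has mean zero under $\Qprob^\star$, which is \eqref{eq:gap}. With \eqref{eq:jensen} at both ends, we obtain
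\begin{equation}
\label{eq:chain}
    J_\eps(G^\star,\Qprob)\ \le\ R(G^\star)\ =\ J_\eps(G^\star,\Qprob^\star)
    \ \le\ J_\eps(G,\Qprob^\star)\ \le\ R(G).
\end{equation}
The first inequality is strict unless $\Qprob=\Qprob^\star$. The second is strict unless $G=G^\star$ a.s., because $\Qprob^\star$ is equivalent to $\Prob$. This proves \eqref{eq:saddle} and all the optimality and uniqueness claims in (iii).

\medskip\noindent
\emph{Step 4: the hedge.}
We have $G^\star=\psi(y)$, where $\psi=I_\eps(c/L)$ is continuous and, by \eqref{eq:growth}, grows at most linearly. With $N$ standard normal, set
\begin{equation}
\label{eq:hedge}
    v(s,b)=\E\bigl[\psi(b+\sqrt{T-s}\,N)\bigr],\qquad
    u_s^\star=\frac1\sigma\,\partial_bv(s,Y_s)\quad(s<T).
\end{equation}
The function $v$ is continuous on $[t,T]\times\R$. Differentiating the Gaussian kernel shows that it is smooth for $s<T$, with $\partial_sv+\frac12\partial_b^2v=0$. Independence of increments under $\Mprob$ and It\^o's formula give
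\[
    \E_\Mprob[G^\star\mid\F_s]=v(s,Y_s)=g+\int_t^s\sigma u_r^\star\,dY_r,\qquad s<T.
\]
The expected quadratic variation of this square-integrable martingale equals its variance, which is at most $\E_\Mprob[(G^\star)^2]$. Letting $s\uparrow T$ gives the first condition in \eqref{eq:admissible} and $X_T-w=G^\star$. The second condition follows from $X_T^2\le2w^2+2(G^\star)^2$ and Step~1. This proves (ii).

\medskip\noindent
The minimizer over $\Bud(g)$ is therefore feasible in the definitions of both $U^\eps$ and $V^\eps$, so $U^\eps=U$ and $V^\eps=R(G^\star)=\eps^{-1}\log U^\eps$. Finally, if $G\in\Cad_\eps(g)$, then $R(G)<\infty$, and \eqref{eq:chain} makes every term in (iv) finite.
\end{proof}

\begin{remark}[Other pricing densities]
Steps~2 and~3 use very little of the model. Let $\Prob$ and $\Mprob$ be any equivalent probability measures whose density $Z=d\Mprob/d\Prob$ satisfies $\E_\Mprob[\sqrt{\log^+Z}]<\infty$. Then \eqref{eq:either} alone gives $I_\eps(cZ)\in L^1(\Mprob)$ and $U\le e^\eps+|c|$, so (i), \eqref{eq:gap}, and \eqref{eq:chain} still hold. No moment of $Z$ beyond the first is required for this, although (ii) may fail.
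\end{remark}

\section{Reading the Position from the Hedge}
\label{sec:position}

The non-robust investor minimizes $\E_\Prob[G^2]$ over $\Bud(g)$. Since $g=\E_\Prob[ZG]$, the Cauchy--Schwarz inequality identifies the minimizer as $G_0=AgZ$, where $1/A=\E_\Prob[Z^2]=\E_\Mprob[Z]$. By Step~1, $Z$ grows at most exponentially in $y$. Hence this moment is finite, and the construction \eqref{eq:hedge} also replicates $G_0$. Differentiating the Gaussian kernel at $(t,0)$ gives the two current positions,
\begin{equation}
\label{eq:positions}
    u_t^\star=\frac{\E_\Mprob[yG^\star]}{\sigma\tau},\qquad
    u_t^0=\frac{\E_\Mprob[yG_0]}{\sigma\tau}.
\end{equation}

\begin{corollary}[Au's position comparison]
\label{cor:position}
Under Assumption~\ref{ass:model}, let $\eps>0$ and $z=P\tau$. Then $u_t^0=-mg/(\sigma(1+2z))$. If $mg\ne0$, then $0<u_t^\star/u_t^0<1$.
\end{corollary}

This is \cite[Theorem~4.1]{au}. Both inequalities have the same cause: the claims $g$, $G^\star$, and $G_0$ have equal prices, and each crosses the previous one once.

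\begin{proof}
Completing the square in \eqref{eq:L} shows that
\[
    Z\propto\exp\Bigl(-\frac{Py^2+2my}{2(1+z)}\Bigr).
\]
Under the probability measure $AZ\,d\Mprob$, the variable $y$ is therefore Gaussian with mean $-m\tau/(1+2z)$, which gives $u_t^0$.

Changing the sign of $g$ or of $m$ reverses both positions, so let $g,m>0$. Then $k(Z)=\E_\Mprob[y\mid Z]$ is strictly decreasing in $Z$. For $P=0$ this holds because $y$ itself is. For $P>0$, $Z$ is a strictly decreasing function of $D=|y+m/P|$, and $\E_\Mprob[y\mid D]=D\tanh(mD/z)-m/P$ is strictly increasing in $D$.

Let $H$ be either of the differences
\[
    G^\star-g,\qquad G_0-G^\star=Z\bigl(Ag-ce^{-\eps(G^\star)^2}\bigr).
\]
Since $c>0$, $H$ has the sign of a continuous, strictly increasing function of $Z$. As $Z$ is not constant and $\E_\Mprob[H]=0$, this function takes both signs. So $H$ has the sign of $Z-\zeta$ for some $\zeta$ in the range of $Z$, which is an interval. It follows that
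\[
    \E_\Mprob[yH]=\E_\Mprob\bigl[(k(Z)-k(\zeta))H\bigr]<0.
\]
Because $\E_\Mprob[y]=0$, the two choices of $H$ give $0>u_t^\star>u_t^0$ in \eqref{eq:positions}.
\end{proof}

\section{Conclusion}

Au's game can be solved by examining one payoff and one measure. The equation for the payoff splits the pricing density into two factors, and each factor certifies one player's choice. In the main theorem, the Gaussian prior serves only to establish the integrability in Step~1. Completeness of the market explains why one would try this payoff, but the proof that it is optimal does not need it.

\begingroup
\small
\begin{thebibliography}{99}

\bibitem{au}
A.~Au. Path-space robust Bayesian portfolio selection. arXiv:2606.24212, 2026. Statement numbers refer to the version in which Theorem~3.2 is titled ``Exact solution and attained saddle.''

\bibitem{aurev}
A.~Au. Path-space robust Bayesian portfolio selection. arXiv:2606.24212, revision dated December 2026.

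\bibitem{bb}
R.~Baviera and G.~Bianchi. Model risk in mean-variance portfolio selection: an analytic solution to the worst-case approach. arXiv:1902.06623, 2019.

\bibitem{bmt}
M.~Beiglb\"ock, J.~Muhle-Karbe, and J.~Temme. Utility maximization, risk aversion, and stochastic dominance. arXiv:1104.0761, 2011.

\bibitem{bs}
F.~Black and M.~Scholes. The pricing of options and corporate liabilities. \emph{Journal of Political Economy}, 81:637--654, 1973.

\bibitem{ch}
J.~C. Cox and C.-F. Huang. Optimal consumption and portfolio policies when asset prices follow a diffusion process. \emph{Journal of Economic Theory}, 49:33--83, 1989.

\bibitem{dnp}
C.~De~Franco, J.~Nicolle, and H.~Pham. Bayesian learning for the Markowitz portfolio selection problem. \emph{International Journal of Theoretical and Applied Finance}, 22, 2019.

\bibitem{de}
P.~Dupuis and R.~S. Ellis. \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.

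\bibitem{dw}
P.~H. Dybvig and Y.~Wang. Increases in risk aversion and the distribution of portfolio payoffs. \emph{Journal of Economic Theory}, 147:1222--1246, 2012.

\bibitem{gundel}
A.~Gundel. Robust utility maximization for complete and incomplete market models. \emph{Finance and Stochastics}, 9:151--176, 2005.

\bibitem{hs}
L.~P. Hansen and T.~J. Sargent. Robust control and model uncertainty. \emph{American Economic Review}, 91(2):60--66, 2001.

\bibitem{kls}
I.~Karatzas, J.~P. Lehoczky, and S.~E. Shreve. Optimal portfolio and consumption decisions for a ``small investor'' on a finite horizon. \emph{SIAM Journal on Control and Optimization}, 25:1557--1586, 1987.

\bibitem{ks}
I.~Karatzas and S.~E. Shreve. \emph{Brownian Motion and Stochastic Calculus}. Springer, second edition, 1991.

\bibitem{kz}
I.~Karatzas and X.~Zhao. Bayesian adaptive portfolio optimization. In \emph{Option Pricing, Interest Rates and Risk Management}, pages 632--669. Cambridge University Press, 2001.

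\bibitem{schied}
A.~Schied. Optimal investments for robust utility functionals in complete market models. \emph{Mathematics of Operations Research}, 30:750--764, 2005.

\end{thebibliography}
\endgroup
\end{document}
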